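# Limits of Tractable Approximations of Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** Nemirovski and Shapiro showed that a chance constraint with a very small risk ε can be replaced with a moderate number of scenarios, provided that the perturbations are amplified by a factor of order $\sqrt{\ln(1/\varepsilon)}$. We prove that no approximation by an explicit linear, conic quadratic or semidefinite program of moderate size can do essentially better, whether it is deterministic or random. For a simple recourse constraint with $m$ rows and normal perturbations, the best factor attainable in polynomial size is $K=\sqrt{\ln(1/\varepsilon)/\ln m}$, up to a factor of order $\ln K$, unless $m$ is very small. The exponent $1/2$ cannot be improved even by programs of quasi-polynomial size. The lower bound uses no complexity assumption. It also holds for uniform perturbations, and for two-stage robust constraints with box or ball uncertainty.

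**Key words:** Chance constraints, scenario approximation, safe tractable approximation, semidefinite representations, decision rules.

## 1 Introduction

Consider the two-stage chance constraint

$$\mathrm{Prob}\{G_\sigma(x,\xi)\in C\}\ge 1-\varepsilon,\qquad G_\sigma(x,\xi)=A_0(x)+\sigma\sum_{j=1}^d\xi_jA_j(x). \tag{1}$$

Here the $A_j$ are affine, σ is the level of perturbations, and

$$C=\{z\in\mathbb R^p:\ Wy\ge z\text{ for some }y\}.$$

We denote the feasible set of (1) by $X(\sigma)$ and put $L=\ln(1/\varepsilon)$. The actual level is $\sigma=1$.

The set $X(1)$ is in general nonconvex, and direct sampling needs about $1/\varepsilon$ scenarios. Nemirovski and Shapiro [12] avoid both difficulties by drawing the scenarios at an amplified level $s=O(\sqrt L)$. The resulting decision is safe at level 1, but it is only guaranteed to compete with the decisions that are feasible at level $s$.

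Is this loss a defect of the method, or the price of tractability? For a single linear inequality with normal perturbations it is a defect, since the chance constraint is then exactly conic quadratic. One may therefore hope that better trial distributions, richer decision rules or semidefinite hierarchies reduce the loss for two-stage constraints as well. The following definition covers all of these.

**Definition 1.** A *scheme of size $M$* for (1) is a possibly random set

$$S=\{x:\ \mathcal A(x,u)\succeq0\text{ for some }u\}, \tag{2}$$

where $\mathcal A$ is an affine map into the symmetric $M\times M$ matrices. The scheme is

- *reliable* if $\mathrm{Prob}\{S\cap U\neq\emptyset\}\le1/3$ for every compact convex set $U$ disjoint from $X(1)$;
- *κ-tight*, where $\kappa\ge1$, if $\mathrm{Prob}\{x\in S\}\ge2/3$ for every $x\in X(\kappa)$.

Every system of linear, conic quadratic and semidefinite constraints can be written as (2). We do not restrict the coefficients of $\mathcal A$ or the effort spent on finding them. The two requirements are deliberately weak. The first must hold if optimizing over $S$, subject to arbitrary convex side constraints, is to return an unsafe point with probability at most $1/3$. Both hold for a deterministic set with $X(\kappa)\subset S\subset X(1)$. By the sample bound of [6], both also hold for polynomially many amplified scenarios, with $\kappa=O(\sqrt L)$, when ε is small.

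*Example 1 (simple recourse).* There are $m$ units. Unit $i$ has capacity $b_i$ and random load $\sigma a_i^T\xi$, and all overloads must be covered from a common reserve $b_0$. The decision is $x=(b_0,(a_i,b_i)_{i\le m})$, and the constraint is

$$\mathrm{Prob}\Big\{\sum_{i=1}^m(\sigma a_i^T\xi-b_i)_+\le b_0\Big\}\ge1-\varepsilon. \tag{3}$$

This is of the form (1) with $p=2m+1$.

Our main result, Theorem 1, says that this example already forces the loss.

> **(!)** With $K=\sqrt{L/\ln m}$, every reliable κ-tight scheme of size $M$ for (3) satisfies
> $$\kappa\ \ge\ c\,\frac{\ln m}{\ln M}\cdot\frac{K^{\,1-300\ln L/\ln m}}{\ln K}.$$

In particular, for every $\eta>0$ there are constraints with polynomially many (in $L$) rows and variables for which $\kappa\ge L^{1/2-\eta}/\ln M$. Conversely, for normal perturbations, Theorem 2 gives a scenario-based linear program of polynomial size with $X(12K)\subset S\subset X(1)$.

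Earlier work on this question consists mostly of upper bounds. Analytic approximations are developed in [1, 2, 13], and amplified sampling is studied further in [7, 8]. The negative results known to us concern a particular construction or a black-box model. Examples are the discussion of outer approximations in [12] and the oracle bound for the inradius in [4]. They say nothing about an approximation designed for a specific explicit constraint.

General lower bounds for semidefinite representations were obtained by Lee, Raghavendra and Steurer [10], and recently strengthened in [17], for polytopes of combinatorial optimization. We take from this line of work the idea of approximating a matrix-valued function by squares of low degree. The principle that noise makes such an approximation possible appears, for the Boolean cube, in [17, Theorem 3.4]. We prove the version that we need. Our hard instances use the disjointness pattern, as in [3], and our use of shifts and of Markov's inequality for polynomials is modelled on [11, 14].

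The new step is to extract a decision rule from an arbitrary representation. We show that a small semidefinite description of a sum of many hinges must handle almost every hinge separately. It therefore contains a nonnegative function of small spectral norm that nearly equals the spare capacity of one unit for typical perturbations. Analytic continuation then forces this function to follow the spare capacity into the region where the latter is negative, unless κ is large.

Section 2 proves the lower bound and Section 3 the upper bound. The proof of the low degree approximation is in the Appendix.

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, and $\|\cdot\|_1$ for the trace norm. The symbol $O(1)$ denotes absolute constants. A product of two vectors, such as $\omega\theta$, is taken coordinatewise.

## 2 The lower bound

We first prepare three tools.

### 2.1 Factorization

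The first is the factorization theorem of [9], with a normalization in the spirit of [5].

**Proposition 1.** *Let $S$ be given by (2). Let $x_\beta$ be finitely many points of $S$, and let $\ell_\alpha$ be affine functions that are nonnegative on $S$ and satisfy $\ell_\alpha(x_\beta)\le\Delta$. Then there are matrices $Z_\alpha,Y_\beta\succeq0$ of a size $R\le M+1$ such that*

$$\ell_\alpha(x_\beta)=\mathrm{Tr}(Z_\alpha Y_\beta),\qquad \mathrm{Tr}\,Z_\alpha\le\Delta,\qquad \mathrm{Tr}\,Y_\beta\le R.$$

*Proof.* Restrict $(x,u)$ to the affine hull of the solution set of $\mathcal A\succeq0$. The kernel of $\mathcal A$ at a relative interior point of this set is contained in its kernel at every solution. After this common kernel is removed, the inequality is strictly feasible. Semidefinite duality then gives $\ell_\alpha(x)=\mathrm{Tr}(Z'_\alpha\mathcal A(x,u))+t_\alpha$ on the affine hull, with $Z'_\alpha\succeq0$ and $t_\alpha\ge0$. Take $Z_\alpha=\mathrm{Diag}(Z'_\alpha,t_\alpha)$ and $Y_\beta=\mathrm{Diag}(\mathcal A(x_\beta,u_\beta),1)$, where $(x_\beta,u_\beta)$ is a solution.

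Compress all matrices to the range of $\sum_\beta Y_\beta$, and let $\bar Y$ maximize the determinant on the convex hull of the $Y_\beta$. After a congruence applied to the $Y_\beta$, and its dual applied to the $Z_\alpha$, we may assume that $\bar Y=I$. Optimality gives $\mathrm{Tr}(Y_\beta-I)\le0$. Finally, $\mathrm{Tr}\,Z_\alpha=\mathrm{Tr}(Z_\alpha\bar Y)\le\Delta$. ∎

### 2.2 Smoothing

Equip $\mathbb Z_n^n$ with the uniform distribution. For a function $Z$ on this set let $T_tZ(\alpha)=\mathbb E\,Z(\alpha')$. Here each coordinate of $\alpha'$, independently, equals $\alpha_i$ with probability $e^{-t}$ and is drawn afresh otherwise. A function has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates.

**Proposition 2.** *Let $Z(\alpha)\succeq0$ be $R\times R$ matrices with $\mathrm{Tr}\,Z(\alpha)\le1$, and let $0<\gamma\le1/2$. There is a matrix-valued function $F$ with $R$ columns, of degree at most $O(1)\ln^3(R/\gamma)$, such that*

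$$\mathbb E_\alpha\big\|T_1Z(\alpha)-F(\alpha)^TF(\alpha)\big\|_1\le\gamma.$$

The proof is in the Appendix.

### 2.3 Propagation of smallness

**Proposition 3.** *Let $0<s_1\le1/e$ and $0<\lambda\le\ln\Omega$. Let $q$ be a polynomial such that*

$$|q|\le\Omega\ \text{ on the unit disc},\qquad |q|\le1\ \text{ on }[-1,1],\qquad |q|\le e^{-\lambda}\ \text{ on }[-s_1,s_1].$$

*If $|q(s_0)|\ge e^{-\lambda'}$ for some $s_0\in[s_1,1]$ and $\lambda'\ge0$, then*

$$s_0\ge\frac{\lambda\,s_1^{\lambda'/\lambda}}{4e\,\ln\Omega\,\ln(1/s_1)}.$$

*Proof.* On the upper half of the unit disc, the function $\frac2\pi\arg\frac{1+z}{1-z}$ is harmonic. It equals 0 on the diameter and 1 on the arc, and it is at most $\frac4\pi\arctan|z|\le2|z|$. Applying the maximum principle to $\ln|q|$ in each half of the disc gives

$$\ln|q(z)|\le2|z|\ln\Omega\qquad(|z|\le1).$$

Put $t=\lambda/(2\ln\Omega\,\ln(1/s_1))\le1/2$. If $2s_0\ge t$, the claim holds.

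Otherwise consider $w\mapsto q\big(s_1(w+w^{-1})/2\big)$. The logarithm of its modulus is at most $-\lambda$ on $|w|=1$, and at most $2t\ln\Omega$ on $|w|=t/s_1$. It takes the value $q(s_0)$ at some $w_0\in[1,2s_0/s_1]$. The three circles theorem gives

$$-\lambda'\le2t\ln\Omega-\lambda\,\frac{\ln(t/(s_1w_0))}{\ln(t/s_1)}\le\frac{\lambda}{\ln(1/s_1)}\Big(1-\ln\frac{t}{2s_0}\Big).$$

Hence $s_0\ge t\,s_1^{\lambda'/\lambda}/(2e)$. ∎

### 2.4 Main result

We make the following assumption.

> **A.** The coordinates of ξ are independent, $\mathrm{Prob}\{\xi_j\ge\frac12\}\ge\frac14$, $\mathrm{Prob}\{\xi_j\le-\frac12\}\ge\frac14$, and $\mathbb E\exp(\xi_j^2/4)\le2$.

It holds for the three distributions treated in [12]: standard normal, uniform on $[-1,1]^d$, and uniform on $\{\pm1\}^d$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $\varepsilon\le m^{-4}$ and $d\ge L/2$, let* **A** *hold, and put $K=\sqrt{L/\ln m}$. Then every reliable κ-tight scheme of size $M\ge m$ for (3) satisfies*

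$$\kappa\ \ge\ c\,\frac{\ln m}{\ln M}\cdot\frac{K^{\,1-300\ln L/\ln m}}{\ln K}. \tag{4}$$

*Proof.* We have $K\ge2$ and $\kappa\ge1$. By taking $c$ small, we may therefore assume that $K$, and hence $L$, exceeds a large absolute constant, and that

$$m\ge L^{300},\qquad \ln M\le K\ln m\le L,\qquad \kappa\le K/1000.$$

In all other cases (4) is trivial. Setting the surplus coordinates of the $a_i$ to zero, we may also assume that $d=\lfloor L/2\rfloor$. Put

$$n=\lfloor\sqrt m\rfloor,\qquad b=24\kappa\sqrt{d\ln n},\qquad s_0=\frac{2b}{d},\qquad s_1=\sqrt{\frac{\ln n}{8d}}.$$

Since $L/3\le d\le L/2$ and $\frac13\ln m\le\ln n\le\frac12\ln m$, we have

$$n\ge L^{100},\qquad 8\kappa\le d,\qquad 2K\le\frac1{s_1}\le4K,\qquad s_1\le s_0\le\frac{68\kappa}{K}<1. \tag{5}$$

We use only two properties of the feasible sets.

**(a)** If the inequality inside (3) holds at level κ whenever $\|\xi\|\le4\sqrt d$, then $x\in X(\kappa)$.

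Indeed, $\mathrm{Prob}\{\|\xi\|^2>16d\}\le2^de^{-4d}\le\varepsilon$.

**(b)** If $x\in X(1)$, then $b_0+\sum_{i\in I}(b_i-\frac12a_i^T\theta)\ge0$ for every set $I$ of rows and every $\theta\in\{\pm1\}^d$.

Indeed, let $w=\sum_{i\in I}a_i$. With probability at least $4^{-d}>\varepsilon$, we have $w_j\xi_j\ge|w_j|/2$ for all $j$, and then $w^T\xi\ge\frac12w^T\theta$. At least one such ξ must satisfy the inequality inside (3).

**Step 1: the hard instances.** There are vectors $v_1,\dots,v_n\in\{\pm1\}^d$ such that

$$\#\{i:\ v_i^Tz>3\sqrt{\ln n}\,\|z\|\}<d\qquad\text{for all }z\in\mathbb R^d. \tag{6}$$

To see this, choose them uniformly at random. If (6) fails, some set $I$ of $d$ indices satisfies $\|d^{-1/2}\sum_{i\in I}v_i\|^2>9d\ln n$. The coordinates $V_j$ of this vector are independent, and $\mathbb E\exp(V_j^2/4)\le\sqrt2$. So the probability of failure is at most $n^d\,2^{d/2}n^{-9d/4}<1$.

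Label $n^2$ of the rows by the pairs $(i,j)\in\{1,\dots,n\}\times\mathbb Z_n$. Let $\Gamma=\mathbb Z_n^n\times\{\pm1\}^d$, with uniform distribution μ. For $(\beta,\omega)\in\Gamma$ define the point $x_{\beta,\omega}$ by

$$b_0=d^3,\qquad a_{i,\beta_i}=2\omega v_i,\qquad b_{i,\beta_i}=b,$$

with all other entries zero. Suppose that $\|\xi\|\le4\sqrt d$ and that the level is κ. By (6), fewer than $d$ hinges are positive, and each is at most $8\kappa d\le d^2$. So $x_{\beta,\omega}\in X(\kappa)$ by (a).

For $(\alpha,\theta)\in\Gamma$ let

$$\ell_{\alpha,\theta}(x)=b_0+\sum_{i=1}^n\big(b_{i,\alpha_i}-\tfrac12a_{i,\alpha_i}^T\theta\big).$$

By (b), this function is nonnegative on $X(1)$. With $g_i(\zeta)=b-v_i^T\zeta$ we have

$$\ell_{\alpha,\theta}(x_{\beta,\omega})=d^3+\sum_{i:\ \alpha_i=\beta_i}g_i(\omega\theta). \tag{7}$$

On $\{\pm1\}^d$ we have $|g_i|\le2d$. Thus (7) is at most $\Delta:=3dn$ in absolute value.

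**Step 2: removing the randomness.** Let $S$ be the intersection of $r=\lceil\log_2(4n\Delta)\rceil$ independent copies of the scheme. It has size $rM$. Define

$$\mathcal G=\{(\beta,\omega):x_{\beta,\omega}\in S\},\qquad \mathcal B=\{(\alpha,\theta):\ell_{\alpha,\theta}<0\text{ somewhere on }S\}.$$

Tightness gives $\mathbb E\,\mu(\mathcal G)\ge(2/3)^r$. The open half-space $\{\ell_{\alpha,\theta}<0\}$ is an increasing union of compact convex sets disjoint from $X(1)$, so reliability gives $\mathbb E\,\mu(\mathcal B)\le3^{-r}$. Hence some realization satisfies $\mu(\mathcal G)-2^{r-1}\mu(\mathcal B)\ge\frac12(2/3)^r$. Fix it. Then

$$\mu(\mathcal G)\ge m^{-O(1)},\qquad \mu(\mathcal B)\le\frac{\mu(\mathcal G)}{2n\Delta}. \tag{8}$$

Apply Proposition 1 to the points indexed by $\mathcal G$ and the functions indexed by $\Gamma\setminus\mathcal B$. We obtain matrices $Z_{\alpha,\theta}$ and $Y_{\beta,\omega}$ of size $R\le rM+1$. Set $Z=0$ on $\mathcal B$ and $Y=0$ outside $\mathcal G$.

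For each θ, apply Proposition 2 to $\alpha\mapsto Z_{\alpha,\theta}/\Delta$ with $\gamma=\mu(\mathcal G)/(2nR\Delta)$. After rescaling, this gives functions $F_\theta$ of degree at most $k=O(1)\ln^3M\le O(1)L^3$, whose error

$$\mathrm{err}(\alpha,\theta)=\big\|(T_1Z_{\cdot,\theta})(\alpha)-F_\theta(\alpha)^TF_\theta(\alpha)\big\|_1$$

satisfies

$$\mathbb E_\mu\,\mathrm{err}\le\frac{\mu(\mathcal G)}{2nR}. \tag{9}$$

We pad the $F_\theta$ with zero rows so that they have the same shape.

**Step 3: a square root of the slack.** Write $\mathbb E_{\mathcal G}$ for the average over $(\beta,\omega)\in\mathcal G$. For $z\in\{0,1\}^n$ and $\zeta\in\{\pm1\}^d$, let $h(z,\zeta)$ be the function

$$(\beta,\omega)\mapsto F_{\omega\zeta}(\beta+\mathbf 1-z)\,Y_{\beta,\omega}^{1/2}.$$

We regard it as an element of the Hilbert space with squared norm $\mathbb E_{\mathcal G}\|\cdot\|^2$. For fixed ζ it is a multilinear polynomial in $z$ of degree at most $k$. With $\rho=e^{-1}$, we claim that for *all* $z$ and ζ,

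$$\Big|\,\|h(z,\zeta)\|^2-d^3-\sum_{i=1}^n\Big(\rho z_i+\frac{1-\rho}{n}\Big)g_i(\zeta)\Big|\le\frac1n. \tag{10}$$

Let $(\beta,\omega)$ be uniform on $\mathcal G$. Put $\alpha=\beta+\mathbf 1-z$ and $\theta=\omega\zeta$, and let $\alpha'$ be the noisy copy of α that defines $T_1$. Shifts and noise preserve μ. Hence both $(\alpha,\theta)$ and $(\alpha',\theta)$ have density at most $1/\mu(\mathcal G)$ with respect to μ.

By (9) and $\mathrm{Tr}\,Y_{\beta,\omega}\le R$, the quantity $\|h(z,\zeta)\|^2$ is within $1/(2n)$ of $\mathbb E\,\mathrm{Tr}(Z_{\alpha',\theta}Y_{\beta,\omega})$. By (8), the latter is within $1/(2n)$ of $\mathbb E\,\ell_{\alpha',\theta}(x_{\beta,\omega})$. Given $(\beta,\omega)$, the event $\alpha'_i=\beta_i$ has probability $\rho z_i+(1-\rho)/n$. Now (7) gives (10).

**Step 4: isolating one hinge.** Fix ζ and omit it from the notation. Let $e_i$ be the $i$th unit vector. By (10),

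$$\|h(0)\|^2\le2d^3,\qquad \|h(e_i)\|^2\le2d^3,\qquad \|h(z)\|^2\le4dn.$$

The real multilinear polynomial $\pi(z)=\langle h(0),h(z)\rangle$ has degree at most $k$. It is bounded by $3d^2\sqrt n$ on $\{0,1\}^n$, and hence on $[0,1]^n$. Its linear coefficients are $\phi_i=\langle h(0),h(e_i)-h(0)\rangle$.

Markov's inequality states that a polynomial of degree at most $k$ that is bounded by 1 on $[0,1]$ has derivative bounded by $2k^2$ there. Apply it at $t=0$ to $t\mapsto\pi(t\mathbf 1_I)$, first for $I=\{i:\phi_i>0\}$ and then for the complement. This gives

$$\sum_{i=1}^n|\phi_i|\le12k^2d^2\sqrt n.$$

The essential point is that the right-hand side grows only like $\sqrt n$. Averaging over ζ, we find an index $i$, fixed from now on, such that

$$\mathbb E_\zeta|\phi_i(\zeta)|\le12k^2d^2n^{-1/2}. \tag{11}$$

Put $\psi(\zeta)=\|h(e_i,\zeta)-h(0,\zeta)\|^2$. Since $\psi=\|h(e_i)\|^2-\|h(0)\|^2-2\phi_i$, inequality (10) yields

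$$0\le\psi\le8d^3,\qquad |\psi-\rho g_i|\le2|\phi_i|+2/n. \tag{12}$$

**Step 5: the spectral norm.** We can write

$$\psi(\zeta)=\mathbb E_{\mathcal G}\,\mathrm{Tr}\big(D(\beta,\omega\zeta)Y_{\beta,\omega}\big),$$

where $D=E^TE$ and $E(\beta,\theta)=F_\theta(\beta+\mathbf 1-e_i)-F_\theta(\beta+\mathbf 1)$. Let $\mathrm{err}^*$ be the sum of the errors at these two arguments. Then $\mathrm{Tr}\,D\le4\Delta+2\,\mathrm{err}^*$. In particular, $\mathrm{Tr}\,D>8\Delta$ implies $\mathrm{Tr}\,D\le4\,\mathrm{err}^*$.

Let $\tilde D$ equal $D$ where $\mathrm{Tr}\,D\le8\Delta$, and zero elsewhere. Define $\tilde\psi$ by the same formula with $\tilde D$ in place of $D$. By (9),

$$0\le\tilde\psi\le\psi\le\tilde\psi+4/n. \tag{13}$$

Since $Y=0$ outside $\mathcal G$, we have

$$\tilde\psi(\zeta)=\mu(\mathcal G)^{-1}\,\mathbb E_\beta\,\mathbb E_\omega\,\mathrm{Tr}\big(\tilde D(\beta,\omega\zeta)Y_{\beta,\omega}\big).$$

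For fixed β this is a convolution on $\{\pm1\}^d$ of two matrix-valued functions with Frobenius norms at most $8\Delta$ and $R$. By the Cauchy–Schwarz inequality and Parseval's identity, the absolute values of the Fourier coefficients of $\tilde\psi$ sum to at most $8\Delta R/\mu(\mathcal G)$.

Now define

$$f=\frac{\tilde\psi-\rho g_i}{9d^3}=\sum_{I\subset\{1,\dots,d\}}\hat f(I)\prod_{j\in I}\zeta_j.$$

By (11)–(13), together with $k\le O(1)L^3$ and $n\ge L^{100}$,

$$|f|\le1,\qquad \mathbb E|f|\le n^{-1/4},\qquad \sum_I|\hat f(I)|\le\Omega:=\frac{8\Delta R}{\mu(\mathcal G)}+2d.$$

Here $n\le\Omega\le M^{O(1)}$.

**Step 6: tilting.** Let

$$q(s)=\sum_I\hat f(I)\,s^{|I|}\prod_{j\in I}v_{ij}.$$

Then $|q|\le\Omega$ on the unit disc. For $s\in[-1,1]$, the value $q(s)$ is the mean of $f(\zeta)$ when the signs $\zeta_j$ are independent with means $sv_{ij}$. Hence $|q(s)|\le1$.

The density of this distribution with respect to the uniform one has second moment $(1+s^2)^d$. So for $|s|\le s_1$,

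$$|q(s)|\le(\mathbb Ef^2)^{1/2}e^{s_1^2d/2}\le n^{-1/8}n^{1/16}=n^{-1/16}.$$

At $s=s_0$ the mean of $g_i$ is $b-s_0d=-b$. Since $\tilde\psi\ge0$, we get $q(s_0)\ge\rho b/(9d^3)\ge d^{-3}$.

Apply Proposition 3 with $\lambda=\frac1{16}\ln n$ and $\lambda'=3\ln d$. Here $\lambda'/\lambda\le144\ln L/\ln m$ and $1/s_1\le4K\le K^2$. We obtain

$$s_0\ \ge\ \frac{\ln m}{O(1)\ln M\,\ln K}\;K^{-288\ln L/\ln m}.$$

By (5), $\kappa\ge Ks_0/68$, and (4) follows. ∎

### 2.5 Consequences

Choosing $m$ polynomial in $L$ in (4) gives the following.

**Corollary 1.** *Fix $\eta\in(0,1/2)$, and let $m=\lceil L^{300/\eta}\rceil$ and $d=\lceil L/2\rceil$. Under* **A**, *for all sufficiently small ε, every reliable κ-tight scheme of size $M\ge m$ for (3) satisfies $\kappa\ge L^{1/2-\eta}/\ln M$.*

Thus, for each of the three distributions of [12], the exponent $1/2$ in the amplification factor is optimal among all schemes of size $\exp(L^{o(1)})$.

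**Corollary 2.** *Let $\mathcal U$ be the cube $[-1,1]^d$ or the Euclidean ball of radius $\sqrt d$ centered at the origin. Redefine $X(\sigma)$ as the set of $x$ for which the inequality inside (3) holds for all $\xi\in\mathcal U$. Then (4) holds with $L=2d$, whenever $3\le m\le e^{d/2}$.*

*Proof.* These sets have properties (a) and (b). ∎

So every safe semidefinite approximation of polynomial size for two-stage robust linear constraints loses $d^{1/2-\eta}$ in the level of uncertainty on some instances. This covers affine decision rules [1], and equally all polynomial or lifted rules and copositive relaxations [16] that lead to a program of the form (2). Since $t_+=(t+|t|)/2$, the same conclusions hold for perturbed constraints $\sum_i|u_i|\le\tau$.

## 3 The upper bound

It is observed in [12] that the feasible set of a scenario program is too thin, in directions that depend on the sample, to serve as an outer approximation. We correct this by allowing a small average overflow, which is a conic form of the conditional value-at-risk constraint (cf. [13]). The gain from a larger sample is the known one, already implicit in [12].

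Let $\xi\sim N(0,I_d)$ in (1). Take $P\ge\max\{p,d,40\}$ and assume that $\varepsilon\le1/P$. Put

$$s=2\sqrt{2L/\ln P},\qquad \nu=\frac1{2P^2}.$$

Draw independent copies $\xi^1,\dots,\xi^N$ of ξ. Let $S$ be the set of $x$ for which there are $w^1,\dots,w^N$ with

$$w^j\in C,\qquad G_s(x,\xi^j)+w^j\in C,\qquad \nu A_0(x)-\frac1N\sum_{j=1}^Nw^j\in C. \tag{14}$$

With the recourse variables written out, this is a system of $(2N+1)p$ linear inequalities.

**Theorem 2.** *For a suitable $N=P^{O(1)}$, with probability at least $0.9$,*

$$X\big(12\sqrt{L/\ln P}\,\big)\subset S\subset X(1).$$

*Proof.* Let $\mathrm{risk}(x,\sigma)=\mathrm{Prob}\{G_\sigma(x,\xi)\notin C\}$, and let Φ be the standard normal distribution function. Theorem 1 of [12] states that if a closed convex set $Q$ has standard normal measure at least $\vartheta>1/2$, then for $t\ge1$ the complement of $tQ$ has measure at most $\exp(-t^2\Phi^{-1}(\vartheta)^2/2)$. For $P\ge40$ we have $\Phi^{-1}(1-1/P)^2\ge\ln P$. Hence

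$$\mathrm{risk}(x,\sigma)\le1/P\quad\Longrightarrow\quad\mathrm{risk}(x,\sigma/t)\le P^{-t^2/2}\qquad(t\ge1). \tag{15}$$

The cone $C$ is defined by at most $2^p$ linear inequalities, one for each vertex of $\{\lambda\ge0:W^T\lambda=0,\ \sum_i\lambda_i=1\}$. The sets $\{\xi:a+A\xi\in C\}$ therefore cut out at most $(2^pv+1)^{p(d+1)}$ subsets of any $v$ points. Their VC dimension is thus $O(P^3)$.

By uniform convergence [15] and Markov's inequality, we can choose $N=P^{O(1)}$ so that both of the following hold with probability at least $0.9$:

- all empirical risks are within $P^{-7}$ of the true risks;
- $N^{-1}\sum_j\|\xi^j\|^2\le20d$.

Assume from now on that they hold.

*The first inclusion.* Let $x\in X(12\sqrt{L/\ln P})$. This level is at least $4s$, so (15) gives $\mathrm{risk}(x,s)\le P^{-8}$. The convex set $\{\xi:G_s(x,\xi)\in C\}$ has measure greater than $\Phi(1)$, so it contains the unit ball. In particular, $A_0(x)\in C$.

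Put $w^j=t_jA_0(x)$, where $t_j=0$ if $G_s(x,\xi^j)\in C$, and $t_j=\|\xi^j\|$ otherwise. Then

$$G_s(x,\xi^j)+w^j=(1+t_j)\,G_s\big(x,\xi^j/(1+t_j)\big)\in C.$$

By the Cauchy–Schwarz inequality, $(N^{-1}\sum_jt_j)^2\le2P^{-7}\cdot20d\le\nu^2$. So (14) holds.

*The second inclusion.* Let (14) hold, which forces $A_0(x)\in C$. Let $J=\{j:A_0(x)-w^j\notin C\}$. For each $j\in J$ choose a linear function $f_j$, nonnegative on $C$, with $f_j(w^j)>f_j(A_0(x))\ge0$.

The matrix $[f_j(w^l)/f_j(w^j)]_{j,l\in J}$ is nonnegative, has unit diagonal and has rank at most $p$. By (14), its row sums are at most $\nu N$, and hence so is its spectral radius. Its trace therefore satisfies $|J|\le p\nu N$.

For $j\notin J$,

$$2G_{s/2}(x,\xi^j)=\big(G_s(x,\xi^j)+w^j\big)+\big(A_0(x)-w^j\big)\in C.$$

Thus $\mathrm{risk}(x,s/2)\le p\nu+P^{-7}\le1/P$. Now (15) with $t=s/2$ gives $\mathrm{risk}(x,1)\le\varepsilon$. ∎

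Taking $P=2m+1$ and combining the two theorems gives the following.

**Corollary 3.** *Let ξ be standard normal, $d=\lceil L/2\rceil$, $m\ge20$, and $\ln^2L\le\ln m\le L/4$. For every sufficiently large constant $a$, the best tightness factor $\kappa_*$ of reliable schemes of size $m^a$ for (3) satisfies*

$$\frac{K}{O(1)\,a\ln K}\ \le\ \kappa_*\ \le\ 12K,\qquad K=\sqrt{\frac{\ln(1/\varepsilon)}{\ln m}}.$$

In this range, a bounded factor is attainable in polynomial size exactly when $1/\varepsilon$ is polynomial in $m$. That is the case in which direct sampling is affordable anyway.

**Concluding remarks.** Three limitations should be stated.

1. A factor $\ln K\le\ln\ln(1/\varepsilon)$ separates the bounds in Corollary 3, and we have not optimized the constants.
2. Theorem 1 concerns formulations, not running times. It does not apply to an algorithm that builds different constraints for different trial points, or that tailors them to the objective.
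3. The proof relies on recourse. Whether the exponent $1/2$ is also optimal for a linear matrix inequality without second-stage variables remains open.

## Appendix: proof of Proposition 2

For matrix-valued functions write $\|H\|_2^2=\mathbb E\|H(\alpha)\|^2$. Let $H=\sum_jH^{(j)}$ be the orthogonal decomposition by degree, so that $T_tH=\sum_je^{-tj}H^{(j)}$. Let $\alpha^i$ be α with its $i$th coordinate drawn afresh. For symmetric matrix-valued functions put

$$\mathcal E(H,H')=\frac12\sum_i\mathbb E\,\mathrm{Tr}\big[(H(\alpha)-H(\alpha^i))(H'(\alpha)-H'(\alpha^i))\big].$$

Then $\mathcal E(H,H)=\sum_jj\|H^{(j)}\|_2^2$. Set

$$J=\lceil\log_2(2/\gamma)\rceil,\qquad \tau=\frac1{2J},\qquad \Lambda=\ln\frac{2R}\gamma,\qquad \delta=\frac\tau\Lambda.$$

Call $Z$ *admissible* if $Z\succeq0$ and $\mathrm{Tr}\,Z\le1$ everywhere. Its *mass* is $\mathbb E\,\mathrm{Tr}\,Z$.

**Lemma 1.** *Let $Z$ be admissible, with mass $\mu\ge\gamma/2$. Then*

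$$T_{2\tau}Z=T_u\big[(T_\delta H)^2\big]+Z^+,$$

*where $u\ge0$, $H$ is symmetric with $\|H\|_2^2=\mu$, and $Z^+$ is admissible with mass at most $\mu/2$.*

*Proof.* Restrict all matrices to the range of $\mathbb EZ$. Then $Z_t=T_tZ$ is positive definite for $t>0$. Let $\Psi(t)=\mathbb E\,\mathrm{Tr}(Z_t\ln Z_t)$.

We have $\Psi(0)\le0$, and Jensen's inequality gives $\Psi(\tau)\ge\mu\ln(\mu/R)\ge-\mu\Lambda$. Since $\Psi'(t)=-\mathcal E(Z_t,\ln Z_t)$, some $t\in(0,\tau)$ satisfies $\mathcal E(Z_t,\ln Z_t)\le\mu\Lambda/\tau$.

For positive definite matrices $A$ and $B$,

$$\mathrm{Tr}\big[(A-B)(\ln A-\ln B)\big]\ge4\,\mathrm{Tr}\big[(A^{1/2}-B^{1/2})^2\big].$$

Indeed, expand both sides in the eigenbases $\{u_i\}$ of $A$ and $\{w_j\}$ of $B$. The inequality becomes a sum, with weights $(u_i^Tw_j)^2$, of the scalar inequalities $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. Hence $H=Z_t^{1/2}$ satisfies $\mathcal E(H,H)\le\mu\Lambda/(4\tau)$.

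The function $Z'=T_\delta(H^2)-(T_\delta H)^2$ is a conditional variance. So $0\preceq Z'\preceq T_\delta Z_t$, and $Z'$ is admissible. Its mass is

$$\sum_j(1-e^{-2\delta j})\|H^{(j)}\|_2^2\le2\delta\,\mathcal E(H,H)\le\mu/2.$$

Take $u=2\tau-t-\delta\ge0$ and $Z^+=T_uZ'$. ∎

Apply the lemma $J$ times, each time to the current remainder. Once the mass of the remainder is below $\gamma/2$, take $H=0$ and simply apply $T_{2\tau}$. Since $2\tau J=1$, we obtain

$$T_1Z=\sum_{l=1}^JT_{u_l}[V_l^2]+Z_J,\qquad V_l=T_\delta H_l,$$

where $u_l\ge0$, $\|H_l\|_2^2\le2^{1-l}$ and $\mathbb E\|Z_J\|_1\le\gamma/2$.

Let $k=\lceil\delta^{-1}\ln(8/\gamma)\rceil\le O(1)\ln^3(R/\gamma)$, and let $B_l$ be the part of $V_l$ of degree at most $k$. Then $\|V_l-B_l\|_2\le e^{-\delta k}\|H_l\|_2$. Therefore

$$\sum_l\mathbb E\|V_l^2-B_l^2\|_1\le\sum_l\big(\|V_l\|_2+\|B_l\|_2\big)\|V_l-B_l\|_2\le4e^{-\delta k}\le\gamma/2.$$

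The operators $T_u$ do not increase $\mathbb E\|\cdot\|_1$. So $T_1Z$ is within γ of $\sum_lT_{u_l}[B_l^2]$ in this norm.

Finally, $T_u[B_l^2]$ is a finite convex combination of squares of functions obtained from $B_l$ by fixing some coordinates. These functions are symmetric and have degree at most $k$. Multiply each by the square root of its weight and stack them all. The resulting function $F$ satisfies $F^TF=\sum_lT_{u_l}[B_l^2]$. ∎
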